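# Efficient Learning of Mixtures of Multinomials, with an Application to Paired Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture of multinomials, or single-topic model, is a basic latent variable model for discrete data. Known efficient algorithms for it need non-degenerate topics. We show that no such assumption is needed to learn the distribution. An arbitrary mixture of $k$ topics, on documents of $m$ words over a vocabulary of size $n$, can be learned to total variation error $\varepsilon$ in time polynomial in $k,m,n,1/\varepsilon$, from a number of documents that is nearly linear in $n$. The same holds for every mixture of product distributions in which each coordinate is observed at least twice. The algorithm is a sequence of spectral decompositions of flattenings, taken in scalar products which it finds by sampling from its own earlier estimates. We derive consequences for Poisson mixtures, sparse admixtures, and the recovery of separated topics.

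## 1. Introduction

In a mixture of multinomials, a document is produced by choosing one of $k$ topics and then drawing $m$ words independently from that topic's distribution on $n$ words. The model is standard in text analysis [16]. Its variant with two draws at each of many sites is a standard model of population structure [18], and an instance of the grouped samples studied in [22]. All of these are mixtures of product distributions, and the basic algorithmic question, in the sense of [11], is whether their law can be learned in polynomial time.

Polynomial algorithms are known when the topics are linearly independent and well conditioned [1, 2], have anchor words [3], or are randomly perturbed [4]. Without assumptions, the topics can be recovered at a cost exponential in $k$ [15, 19]. For density estimation alone, the algorithms for general product mixtures take time $(m/\varepsilon)^{O(k^3)}$ [9] or $k^{O(k^3)}(m/\varepsilon)^{O(k^2)}$ [5], already for two symbols. Low-rank methods handle documents of two words [10] and explicitly stored probability tensors [20], but here the tensor has $n^m$ entries. To our knowledge, it has been open whether arbitrary mixtures of multinomials can be learned in time polynomial in all parameters.

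The closest techniques come from Gaussian mixtures. Li and Liu [14] and Diakonikolas and Kane [7] compress a high-order moment tensor one index at a time, using a positive semidefinite flattening of rank $k$ at each step. We use this device as well. For density estimation, [7] needs all components to be close to one known reference measure; see [8] for more recent work on the Gaussian case. Word probabilities may vanish or differ by unbounded factors, and in our setting there need not be any product measure close to all components.

In this paper, we give an algorithm that is polynomial in all parameters, for every mixture of product distributions in which each coordinate is repeated at least twice. Two observations make this possible. First, truncating the features does not increase the rank of the flattening. A reference measure therefore only has to suit the component being approximated, however far away the others are. Second, the approximations on the first $t$ coordinates yield a distribution that nearly dominates all components of non-negligible weight. Its conditional laws along a random path form a good reference for the next step, with probability $\Omega(k^{-3})$. Each step starts afresh from these references, so errors do not compound.

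## 2. Theoretical Background

### 2.1. Distributions and Tensors

Write $[n]=\{1,\dots,n\}$. We identify distributions and signed measures on $[n]^t$ with tensors of degree $t$. The norm $\|\cdot\|_1$ is the sum of the absolute entries, and $\|\cdot\|$ is the Euclidean or operator norm. The prefixes of $x\in[n]^t$ are denoted by $x_{\le s}$ and $x_{<s}$. A distribution evaluated at a prefix means its marginal.

**Definition 2.1.** For distributions $p,q$ with $q>0$, put
$$\chi(p,q)=\sum_x \frac{p(x)^3}{q(x)^2}=\mathbb E_q\big[(p/q)^3\big].$$

This quantity is at least $1$ and is multiplicative under outer products. For product distributions, it can therefore only decrease when coordinates are removed.

### 2.2. Orthogonality and Flattenings

Scalar products factor over outer products and are unchanged by flattening. Orthonormal factors can thus be computed by successive singular value decompositions, as in [12, 17]. We need a weighted form of the resulting error bound.

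Let $q=q_1\otimes\dots\otimes q_t>0$ be a product distribution. Starting from $\Phi_0=1$, define vector-valued functions on $[n]^s$ by
$$\phi_s(x,a)=\Phi_{s-1}(x)\otimes\frac{e_a}{\sqrt{q_s(a)}},\qquad \Phi_s=U_s^\top\phi_s, \tag{1}$$
where $U_s$ is any matrix with orthonormal columns. By induction, the coordinates of $\phi_s$ are orthonormal in $L^2(q)$, and so are those of $\Phi_s$.

**Lemma 2.2.** Let $p=p_1\otimes\dots\otimes p_t$ satisfy $\chi(p,q)\le B$, and let $c=\mathbb E_p\Phi_t$. Then $\|c\|\le B$, and
$$\big\|p-q\langle c,\Phi_t\rangle\big\|_1^2\le B^2\sum_{s=1}^t\big\|(I-U_sU_s^\top)\,\mathbb E_p\phi_s\big\|^2 .$$

*Proof.* Let $f_s=\prod_{i\le s}p_i/q_i$, so that $1\le\|f_s\|_{L^2(q)}\le B$. Let $\Pi_s$ be the orthogonal projection onto the span of the coordinates of $\Phi_s$. The projection onto the span of the coordinates of $\phi_s$ is $\Pi_{s-1}\otimes I$. Hence $f_s-\Pi_sf_s$ is the orthogonal sum of
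$$(f_{s-1}-\Pi_{s-1}f_{s-1})\otimes\frac{p_s}{q_s}\qquad\text{and}\qquad\big\langle(I-U_sU_s^\top)\mathbb E_p\phi_s,\ \phi_s\big\rangle .$$
The relative squared error $\|f_s-\Pi_sf_s\|^2_{L^2(q)}/\|f_s\|^2_{L^2(q)}$ therefore increases at step $s$ by at most $\|(I-U_sU_s^\top)\mathbb E_p\phi_s\|^2$. Finally, $\Pi_tf_t=\langle c,\Phi_t\rangle$, and the $L^1(q)$ norm is at most the $L^2(q)$ norm. ∎

### 2.3. Frames

We need to represent a $D$-dimensional space of signed measures by an operator whose $\ell_1$ norm depends only on $D$.

**Definition 2.3.** A *frame* of dimension $D$ is a triple $(\mu,y,\theta)$, where $\mu$ is a distribution on $[n]^t$ and $y,\theta:[n]^t\to\mathbb R^D$ satisfy $\|\theta\|\le1$ everywhere and $\mathbb E_\mu\|y\|\le5D$. Its *height* is $\max_x\|y(x)\|$. Its *operator* is
$$\mathcal Rv=\mu\cdot\Big\langle y,\ \sum_xv(x)\theta(x)\Big\rangle .$$

Note that $\|\mathcal Rv\|_1\le5D\|v\|_1$. The next lemma is a version of Lewis's change of density [13]; see [6] for algorithms on explicit matrices. We include a proof that only requires samples from $\mu$.

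**Lemma 2.4.** Let $F:[n]^t\to\mathbb R^D$ satisfy $\|F\|\le\Lambda$, where $\Lambda\ge1$, and let $0<\tau,\delta<1$. With probability $1-\delta$, one can compute a frame $(\mu,y,\theta)$ of dimension $D$ and height at most $50D^3\Lambda/\tau$ such that, for all $p$ and all $c\in\mathbb R^D$,
$$\|p-\mathcal Rp\|_1\le(1+5D)\,\big\|p-\mu\langle c,F\rangle\big\|_1+\tau\|c\| . \tag{2}$$
The number of draws from $\mu$, evaluations of $F$, and other operations is polynomial in $D,\Lambda,1/\tau,\log(1/\delta)$.

*Proof.* Put $\rho=\tau/(10D^2)$. Let $\nu$ be the law of $F$ under $\mu$, with an additional mass $\rho$ at each standard basis vector. For an invertible matrix $A$, with the convention $0/0=0$, define
$$W_A=\int\frac{Af}{\|Af\|}f^\top d\nu(f),\qquad S_A=W_AA^\top,\qquad L_A=\operatorname{Tr}S_A=\int\|Af\|\,d\nu(f).$$
The matrix $S_A$ is symmetric and positive definite, and $L_A\ge\rho\|A\|$.

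Start from $A=I$. If a unit vector $e$ satisfies $e^\top S_Ae\le L_A/(3D)$, replace $A$ by $(I+ee^\top)A$. This doubles $|\det A|$. Since
$$\|(I+ee^\top)z\|\le\|z\|+\frac32\,\frac{\langle e,z\rangle^2}{\|z\|},$$
it multiplies $L_A$ by at most $1+1/(2D)$. Thus $|\det A|/L_A^D$ grows by a factor of at least $1.2$. This quantity is initially at least $(2\Lambda)^{-D}$ and never exceeds $\rho^{-D}$. So there are $O(D\log(\Lambda/\rho))$ updates.

In each round, use fresh draws to compute $\widehat W$ with $\|\widehat W-W_A\|\le\rho/(100D^2)$. The integrand is bounded by $\Lambda$, so Hoeffding's inequality gives the stated cost. This determines $S_A$ and $L_A$ to within $L_A/(100D)$. That is enough either to find an update or to certify $S_A\succeq\frac{L_A}{4D}I$.

In the latter case, $W_A^{-\top}=S_A^{-1}A$ gives
$$\|W_A^{-1}\|\le4D/\rho,\qquad\mathbb E_\mu\|W_A^{-\top}F\|\le4D .$$
Set $\theta=AF/\|AF\|$ and $y=\widehat W^{-\top}F$. As $\|W_A^{-1}\|\,\|\widehat W-W_A\|\le1/25$, we have $\|y\|\le\frac54\|W_A^{-\top}F\|$ pointwise. So $(\mu,y,\theta)$ is a frame of the claimed height.

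Let $v=\mu\langle c,F\rangle=\mu\langle y,\widehat Wc\rangle$. Then $\mathcal Rv=\mu\langle y,W_0c\rangle$, where $W_0=\mathbb E_\mu[\theta F^\top]$. Since $\|W_0-\widehat W\|\le2\rho D$, we get $\|v-\mathcal Rv\|_1\le10\rho D^2\|c\|=\tau\|c\|$. The triangle inequality gives (2). ∎

### 2.4. Product Measures from Dominating Measures

Suppose that a product distribution $p$ is nearly dominated by a multiple of a distribution $Q$, which need not be a product. By the chain rule, the conditionals of $Q$ predict $p$ with small total Kullback–Leibler loss, as in [23]. We need a corresponding bound for $\chi$. It may fail along typical paths, but an exponential change of measure shows that it holds along enough of them.

**Proposition 2.5.** Let $p=p_1\otimes\dots\otimes p_t$ and $Q>0$ be distributions on $[n]^t$. Let $K\ge1$ and $\Gamma\ge8t$, and suppose that
$$\sum_x\Big(p(x)-\frac K2Q(x)\Big)_+\le\eta:=\frac1{16K^2\Gamma^2}.$$
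For $h\in[n]^t$, define
$$\kappa_s(h)=\sum_ap_s(a)\min\Big\{\frac{p_s(a)}{Q(a\mid h_{<s})},\ \Gamma\Big\}^2 .$$
Then a path $h\sim Q$ satisfies $\prod_s\kappa_s(h)\le3K^2$ with probability at least $1/(3K^3)$.

*Proof.* Let $\sigma(h)$ be the first $s$ with $p(h_{\le s})>KQ(h_{\le s})$, or $\infty$ if there is none. The event $E=\{\sigma<\infty\}$ is a disjoint union of cylinders, each with $Q$-mass less than $1/K$ times its $p$-mass. Hence $p(E)/2\le p(E)-\frac K2Q(E)\le\eta$.

For $s\le\sigma(h)$, put
$$r_s(h)=\min\Big\{\frac{p_s(h_s)}{Q(h_s\mid h_{<s})},\ \Gamma\Big\}^2,\qquad\kappa'_s(h)=\kappa_s(h).$$
For $s>\sigma(h)$, put $r_s=\kappa'_s=1$. Whether $s\le\sigma$ depends only on $h_{<s}$, so $\kappa'_s=\mathbb E_p[r_s\mid h_{<s}]$. Therefore
$$\pi(h)=p(h)\prod_{s=1}^t\frac{r_s(h)}{\kappa'_s(h)}$$
is a probability distribution.

The reciprocal of the minimum in $\kappa_s$ has $p_s$-expectation at most $1+1/\Gamma$. By Jensen's inequality, $\kappa_s\ge(1+1/\Gamma)^{-2}$, and thus $\prod_s\kappa'_s\ge\exp(-1/4)>3/4$. By the definition of $\sigma$, the product $\prod_sr_s$ is at most $K^2$ outside $E$, and at most $K^2\Gamma^2$ on $E$. It follows that
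$$\pi(E)\le\frac43K^2\Gamma^2\cdot2\eta=\frac16,\qquad\mathbb E_\pi\Big[1_{E^c}\prod_s\kappa_s\Big]=\mathbb E_p\Big[1_{E^c}\prod_sr_s\Big]\le K^2 .$$
By Markov's inequality, the set $G=E^c\cap\{\prod_s\kappa_s\le3K^2\}$ has $\pi(G)\ge1/2$. On $G$ we have $\pi\le\frac43K^2p\le\frac43K^3Q$. Hence $Q(G)\ge3/(8K^3)$. ∎

## 3. Mixture Models with Repeated Coordinates

### 3.1. The Estimation Problem

**Generative Model:** Integers $m_1,\dots,m_g\ge2$ with sum $m$, and an alphabet size $n\ge2$, are given. A hidden label $J\in[k]$ takes the value $j$ with probability $w_j$. Given $J=j$, the observation consists of $g$ independent blocks, where block $i$ contains $m_i$ independent draws from a distribution $o_{j,i}$ on $[n]$. Its law is
$$P=\sum_{j=1}^kw_j\bigotimes_{i=1}^go_{j,i}^{\otimes m_i}.$$
The weights and the distributions $o_{j,i}$ are arbitrary and unknown.

**Estimation Task:** Given $k$, an accuracy $0<\varepsilon\le1/2$, and independent observations from $P$, construct a distribution close to $P$ in total variation.

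The case $g=1$ is the mixture of multinomials. The case $m_1=\dots=m_g=2$ is an arbitrary mixture of product distributions, observed in pairs from the same component. As usual for spectral algorithms, we count real arithmetic operations and treat symmetric eigendecomposition as a polynomial-time primitive.

**Theorem 1.** There is an algorithm which uses
$$n\log n\cdot(km/\varepsilon)^{O(1)}$$
observations and time $(nkm/\varepsilon)^{O(1)}$, and returns a function $\widetilde P\ge0$ on $[n]^m$ that can be evaluated in polynomial time. With probability at least $1-\varepsilon$, it satisfies $\|\widetilde P-P\|_1\le\varepsilon$. In that case, the normalization of $\widetilde P$ is within total variation $\varepsilon$ of $P$, and can be sampled in expected polynomial time. All exponents are absolute constants.

**Remark 3.1.** The dependence of the sample size on $n$ is optimal up to the logarithm, since $\Omega(n)$ observations are needed for $k=1$ and $m=2$. Removing the condition $m_i\ge2$ would give a polynomial-time algorithm for learning decision trees from uniform random examples, as observed in [9]. Indeed, if a tree $T$ has $k$ leaves and $x$ is uniform, then $(x,T(x))$ is a mixture of $k$ product distributions. Maximizing $\widetilde P(x,\cdot)$ would predict $T(x)$ with error at most $\varepsilon$.

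### 3.2. Algebraic Formulation via Flattenings

Split an observation into $(X,X',Z)$. Each of $X$ and $X'$ takes $\lfloor m_i/2\rfloor$ symbols from block $i$, and $Z$ takes the remaining symbol of each odd block. Given $J$, the parts $X$ and $X'$ are independent and have the same product law. Because $m_i\ge2$, the same is true of $Z$ and a subvector of $X$.

We therefore first consider a *pair* $(X,X')$ in $[n]^d\times[n]^d$, with $d\le m$, whose law is
$$\sum_{j=1}^kw_j\;p_j^d\otimes p_j^d,\qquad\text{where}\quad p_j^t=p_{j,1}\otimes\dots\otimes p_{j,t}.$$
Write $\mathbb E_j$ for expectation under component $j$. We fix the constants
$$\omega=\frac{\varepsilon}{500k^4},\qquad K=12k,\qquad\Gamma=\frac{8m}{\omega},\qquad\eta=\frac1{16K^2\Gamma^2},$$
$$B=\frac{768K^2}{\omega^2},\qquad M=\Big\lceil3K^3\log\frac{8km}{\varepsilon}\Big\rceil .$$
A component is *heavy* if $w_j\ge\omega$. A quantity is *moderate* if it is at most $(km/\varepsilon)^{O(1)}$, independently of $n$.

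**Lemma 3.2.** Let $\phi$ take values in $\mathbb R^D$, with $\|\phi\|^2\le\alpha$ and $\mathbb E[\phi(X)\phi(X)^\top]\preceq\beta I$, where $\alpha,\beta\ge1$. Let $0<\zeta,\delta<1$. From $O(\alpha\beta\,\omega^{-2}\zeta^{-4}\log(2D/\delta))$ fresh pairs, one can compute a matrix $U$ with at most $k$ orthonormal columns such that, with probability $1-\delta$,
$$\|(I-UU^\top)\,\mathbb E_j\phi\|\le\zeta\qquad\text{for every heavy }j.$$

*Proof.* The random matrix $Y=\frac12\big(\phi(X)\phi(X')^\top+\phi(X')\phi(X)^\top\big)$ has expectation
$$G=\sum_jw_j(\mathbb E_j\phi)(\mathbb E_j\phi)^\top,$$
which is positive semidefinite of rank at most $k$. Moreover, $\|Y\|\le\alpha$, and $\mathbb E\|Yv\|^2\le\alpha\beta$ for unit vectors $v$. By the matrix Bernstein inequality [21], the mean $\widehat G$ of $N$ independent copies satisfies
$$\Pr\big(\|\widehat G-G\|>\xi\big)\le2D\exp\Big(-\frac{N\xi^2}{2\alpha\beta+2\alpha\xi}\Big).$$
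Take $\xi=\omega\zeta^2/2$, and let $U$ consist of the top $\min(k,D)$ eigenvectors of $\widehat G$. For a unit vector $v$ orthogonal to them, Weyl's inequality gives $v^\top\widehat Gv\le\xi$. Hence $w_j\langle v,\mathbb E_j\phi\rangle^2\le v^\top Gv\le\omega\zeta^2$. ∎

Let $\bar p_s=\sum_jw_jp_{j,s}$. Let $u_s$ be the average of the uniform distribution and the empirical distribution of $X_s$, computed from $O(n\log(nm/\delta))$ observations. With probability $1-\delta$, for all $s$ and $a$,
$$u_s(a)\ge\max\Big\{\frac1{2n},\ \frac{\bar p_s(a)}4\Big\}. \tag{3}$$
This is immediate when $\bar p_s(a)\le1/n$, and follows from the multiplicative Chernoff bound otherwise. We assume (3) from now on. In particular, $p_{j,s}\le4u_s/\omega$ for heavy $j$.

**Definition 3.3.** A *reference* of length $t$ is an explicitly stored product distribution $q_1\otimes\dots\otimes q_t$ with $q_s\ge u_s/(2m)$ for all $s$. It *covers* component $j$ if $\chi(p_j^t,q)\le B$. A list of at most $M$ references is *complete* if every heavy component is covered by one of its members.

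## 4. Algorithms

Every estimation step below uses fresh observations or fresh random draws. The cost of each step is polynomial in the logarithm of its inverse failure probability. We analyze the algorithms assuming that these steps succeed, and collect the failure probabilities in the proof of Theorem 1.

### 4.1. Decomposition Relative to References

Algorithm 1 approximates the components that are covered by a single reference.

> **Algorithm 1.** `Sweep`.
> *Input:* A reference $q$ of length $t$, and $0<\gamma<1$.
> *Output:* A bounded function $F^q$ on $[n]^t$ with at most $k$ coordinates.
>
> 1. Set $\zeta=\gamma/(4B\sqrt m)$, $\Lambda=kB/\zeta^3$, and $\Phi_0=1$.
> 2. For $s=1,\dots,t$:
>    - Form $\phi_s$ as in (1), and put $\widetilde\phi_s=\phi_s\cdot1\{\|\Phi_{s-1}\|\le\Lambda\}$.
>    - Apply Lemma 3.2 to $\widetilde\phi_s$ with accuracy $\zeta$, obtaining $U_s$.
>    - Set $\Phi_s=U_s^\top\phi_s$.
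> 3. Return $F^q=\Phi_t\cdot1\{\|\Phi_t\|\le\Lambda\}$.

Within the loop, truncation is used only for estimation, so the functions $\Phi_s$ remain exactly orthonormal. Truncation may change the feature means of uncovered components arbitrarily. Each of them still contributes only rank one to the matrix in Lemma 3.2.

**Proposition 4.1.** Let $1/\gamma$ be moderate. Algorithm 1 runs in polynomial time and uses $n\log n$ times a moderate number of pairs. For every heavy $j$ covered by $q$, there is a vector $c$ with $\|c\|\le B$ and
$$\big\|p_j^t-q\langle c,F^q\rangle\big\|_1\le\gamma .$$

*Proof.* By (3), we have $q_s\ge1/(4mn)$ and $\bar p_s\le8mq_s$. Thus $\|\widetilde\phi_s\|^2\le4mn\Lambda^2$. The second moment matrix of $\widetilde\phi_s$ is block diagonal in the last symbol $a$, and block $a$ has norm at most $\Lambda^2\bar p_s(a)/q_s(a)\le8m\Lambda^2$. Lemma 3.2 now gives the sample bound. Evaluating $\Phi_s$ takes $s$ matrix-vector products.

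Let $f_s$ be the density of $p_j^s$ relative to the first $s$ factors of $q$, and let $E=\{\|\Phi_{s-1}\|>\Lambda\}$. Orthonormality gives $q(E)\le k/\Lambda^2$. By the inequalities of Bessel and Hölder,
$$\|\mathbb E_j\phi_s-\mathbb E_j\widetilde\phi_s\|^2=\|\mathbb E_q[f_s1_E\,\phi_s]\|^2\le\mathbb E_q[f_s^21_E]\le B^{2/3}\Big(\frac k{\Lambda^2}\Big)^{1/3}\le\zeta^2 .$$
Consequently, $\|(I-U_sU_s^\top)\mathbb E_j\phi_s\|\le2\zeta$. By Lemma 2.2, the vector $c=\mathbb E_j\Phi_t$ has norm at most $B$, and the error before the last truncation is at most $2B\zeta\sqrt m=\gamma/2$. That truncation adds at most
$$B\,\mathbb E_q\big[\|\Phi_t\|\,1\{\|\Phi_t\|>\Lambda\}\big]\le Bk/\Lambda\le\gamma/2. \qquad\blacksquare$$

A complete list gives up to $kM$ functions. Algorithm 2 reduces their number to $k$.

> **Algorithm 2.** `Merge`.
> *Input:* A complete list $\mathcal L$ of references of length $t$.
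> *Output:* A frame of dimension at most $k$.
>
> 1. Set $\gamma=\eta/(100k^2M)$, and compute $F^q$ by Algorithm 1 for each $q\in\mathcal L$.
> 2. Let $\mu$ be the uniform mixture of the references, and concatenate $F=\big((q/\mu)F^q\big)_{q\in\mathcal L}$.
> 3. Apply Lemma 2.4 to $(\mu,F)$ with $\tau=\gamma/B$, obtaining $(\mu,y_1,\theta_1)$.
> 4. Apply Lemma 3.2 to $\theta_1$ with accuracy $\gamma$, obtaining $U$.
> 5. Apply Lemma 2.4 to $(\mu,U^\top y_1)$ with $\tau=\gamma$, and return the resulting frame.

**Proposition 4.2.** Algorithm 2 runs in polynomial time and uses $n\log n$ times a moderate number of pairs. Its frame has moderate height, and its operator satisfies
$$\|p_j^t-\mathcal Rp_j^t\|_1\le\eta\qquad\text{for every heavy }j. \tag{4}$$

*Proof.* The function $F$ has $D\le kM$ coordinates, and $\|F\|\le M\Lambda$. The claims on cost and height follow from Proposition 4.1 and Lemmas 2.4 and 3.2.

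Fix a heavy $j$. Use the coefficients from Proposition 4.1 in the block of a reference that covers $j$, and zero in the other blocks. By (2), the operator $\mathcal R_1$ of step 3 satisfies
$$\|p_j^t-\mathcal R_1p_j^t\|_1\le(1+5D)\gamma+\gamma\le7D\gamma .$$
Here $\mathcal R_1p_j^t=\mu\langle b,y_1\rangle$, where $b=\mathbb E_j\theta_1$ has norm at most $1$. Replacing $b$ by $UU^\top b$ changes this measure by at most $5D\gamma$. Hence
$$\big\|p_j^t-\mu\langle U^\top b,\,U^\top y_1\rangle\big\|_1\le12D\gamma .$$
A second application of (2) bounds the final error by $(1+5k)\cdot12D\gamma+\gamma\le\eta$. ∎

### 4.2. Finding the References

Algorithm 3 constructs complete lists by induction on the length.

> **Algorithm 3.** `Frame`.
> *Input:* Pairs of length $d$.
> *Output:* A frame on $[n]^d$ of dimension at most $k$.
>
> 1. Compute $u_1,\dots,u_d$. Set $t=1$ and $\mathcal L=\{u_1\}$.
> 2. Apply Algorithm 2 to $\mathcal L$, obtaining $(\mu,y,\theta)$. If $t=d$, return this frame.
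> 3. Let $Q$ be the distribution proportional to $\mu\cdot(1+\|y\|)$. Draw $M$ independent paths from $Q$.
> 4. For each path $h$ and each $s\le t$, compute a distribution $\widehat Q_s\ge(1-\frac1{2m})\,Q(\cdot\mid h_{<s})$, and set $q_s^h=(1-\frac1{2m})\widehat Q_s+\frac1{2m}u_s$.
> 5. Replace $\mathcal L$ by the list of references $q_1^h\otimes\dots\otimes q_t^h\otimes u_{t+1}$. Increase $t$ by one, and go to step 2.

**Proposition 4.3.** Algorithm 3 runs in polynomial time and uses $n\log n$ times a moderate number of pairs. Apart from failures of the estimation steps, its output satisfies (4) for $t=d$, except with probability $\varepsilon/8$.

*Proof.* The first list is complete, since $\chi(p_{j,1},u_1)\le16/\omega^2\le B$ for heavy $j$. Suppose that the list at length $t$ is complete, and fix a heavy $j$. The normalizing constant of $Q$ is at most $1+5k\le K/2$. Therefore, pointwise,
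$$\mathcal Rp_j^t\le\mu\|y\|\le\frac K2Q .$$
Together with (4), this verifies the hypothesis of Proposition 2.5 for $p_j^t$. So each path satisfies $\prod_s\kappa_s(h)\le3K^2$ with probability at least $1/(3K^3)$.

The two terms of $q_s^h$, together with (3), give
$$\frac{p_{j,s}(a)}{q_s^h(a)}\le\Big(1-\frac1{2m}\Big)^{-2}\min\Big\{\frac{p_{j,s}(a)}{Q(a\mid h_{<s})},\ \Gamma\Big\}.$$
For a successful path, it follows that
$$\chi\big(p_j^{t+1},\ q_1^h\otimes\dots\otimes q_t^h\otimes u_{t+1}\big)\le\Big(1-\frac1{2m}\Big)^{-4m}\cdot3K^2\cdot\frac{16}{\omega^2}\le B .$$
The new list thus fails to be complete with probability at most $k\exp(-M/(3K^3))\le\varepsilon/(8m)$. Summing over $t$ gives the claimed probability.

It remains to implement steps 3 and 4. The function $\psi=1+\|y\|$ lies between $1$ and a known moderate bound. Hence $Q$ can be sampled by rejection from $\mu$. We stop after polynomially many trials and count this as a failed estimation step. Furthermore,
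$$Q(a\mid h_{<s})\ \propto\ \mu(h_{<s}a)\;\mathbb E_\mu[\psi\mid h_{<s}a].$$
As $\mu$ is an explicit mixture of products, its marginals can be computed and its conditionals sampled. By Hoeffding's inequality, each expectation can be estimated to relative error $1/(5m)$ in polynomial time. Normalizing over $a$ gives $\widehat Q_s$. Neither step uses observations.

The new references are stored as tables, so later rounds never evaluate earlier frames. All rounds use the same constants $B,M,\eta$. The total cost is therefore at most $d$ times a fixed polynomial. ∎

### 4.3. An Estimator for the Mixture Distribution

> **Algorithm 4.** Density estimation.
> *Input:* Observations from $P$, split as $(X,X',Z)$.
> *Output:* The function $\widetilde P$.
>
> 1. Apply Algorithm 3 to $(X,X')$, obtaining $(\mu,y,\theta)$.
> 2. Apply it to $Z$ and the matching subvector of $X$, obtaining $(\mu',y',\theta')$. If $Z$ is empty, take $\mu'=y'=\theta'=1$.
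> 3. Let $\widehat T$ be the mean of $\theta(X)\otimes\theta(X')\otimes\theta'(Z)$ over $N=\lceil(2000k^3/\varepsilon^2)^2\rceil$ fresh observations.
> 4. Return the positive part of
> $$V(x,x',z)=\mu(x)\mu(x')\mu'(z)\,\big\langle\widehat T,\ y(x)\otimes y(x')\otimes y'(z)\big\rangle .$$

*Proof of Theorem 1.* There are polynomially many estimation steps, and a moderate number of them use observations. Choose their failure probabilities to sum to at most $\varepsilon/4$. By Proposition 4.3, both frames then satisfy (4) with probability at least $1-\varepsilon/2$, within the stated time and sample bounds.

Let $\mathcal R,\mathcal R'$ be their operators, and put $\mathcal S=\mathcal R\otimes\mathcal R\otimes\mathcal R'$. This operator has $\ell_1$ norm at most $125k^3$. It changes each heavy component by at most $(1+\eta)^3-1\le7\eta$. The other components have total weight at most $k\omega$. Since $\eta\le\omega$,
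$$\|\mathcal SP-P\|_1\le7\eta+126k^4\omega\le\varepsilon/2 .$$
The measure $\mathcal SP$ is obtained from $V$ by replacing $\widehat T$ with its expectation. The summands of $\widehat T$ have Euclidean norm at most $1$, so
$$\mathbb E\|V-\mathcal SP\|_1\le125k^3/\sqrt N\le\varepsilon^2/16 .$$
This error exceeds $\varepsilon/4$ with probability at most $\varepsilon/4$. Taking the positive part cannot increase the distance to $P$. Hence $\|\widetilde P-P\|_1\le\varepsilon$ with probability at least $1-\varepsilon$.

In that case, the mass of $\widetilde P$ is within $\varepsilon$ of $1$. Its normalization is thus within $2\varepsilon$ of $P$ in $\ell_1$, which is $\varepsilon$ in total variation. Finally, $\widetilde P$ is at most a moderate multiple of $\mu\otimes\mu\otimes\mu'$, so rejection sampling takes expected polynomial time. ∎

### 4.4. Further Models and Identification of Topics

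**Corollary 4.4.** For a mixture of $k$ products of $g$ Poisson distributions with rates in $[0,L]$, a sampler with total variation error $\varepsilon$ can be learned in time polynomial in $k,g,L,1/\varepsilon$.

*Proof.* Replace each count $c$ by throwing $c$ balls uniformly into $b=\max\{2,\lceil gL^2/\varepsilon\rceil\}$ bins and recording which bins are occupied. Given the component, this produces exactly a block of $b$ independent, identically distributed bits. Apply Theorem 1 with accuracy $\varepsilon/2$, and sum the bits in each block. The sums equal the original counts unless two balls collide, which has probability at most $gL^2/(2b)\le\varepsilon/2$. ∎

**Corollary 4.5.** Suppose that each document draws its words from a convex combination of at most $r$ of the $k$ topics, chosen according to an arbitrary prior. Then the law of a document can be learned in time $(km)^{O(r)}(n/\varepsilon)^{O(1)}$.

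*Proof.* For a fixed set of $r$ topics, the $m$-th tensor powers of their convex combinations form a compact set in a space of dimension at most $(m+1)^{r-1}$. By Carathéodory's theorem, the law is exactly a mixture of at most $k^r(m+1)^r$ multinomials. Apply Theorem 1. ∎

Separated topics can also be recovered individually, even if they are linearly dependent.

**Corollary 4.6.** There is an absolute constant $C$ with the following property. Consider a mixture of multinomials with $m\ge4$, weights at least $w_0$, and topics satisfying
$$1-\sum_a\sqrt{o_i(a)o_j(a)}\ \ge\ \frac Cm\log\frac1{\varepsilon w_0}\qquad(i\ne j).$$
With probability $1-\varepsilon$, all weights can be recovered to error $\varepsilon$ and all topics to total variation error $\varepsilon$, up to permutation, in time polynomial in $n,m,1/(\varepsilon w_0)$.

*Proof.* Put $d=\lfloor m/2\rfloor$ and $\beta=(\varepsilon w_0)^{C/3}$, and note that $k\le1/w_0$. The laws $p_j=o_j^{\otimes d}$ satisfy $\sum_x\sqrt{p_i(x)p_j(x)}\le\beta$ for $i\neq j$. Let $P_1$ and $P_2$ be the laws of $d$ and $2d$ words, and learn both to accuracy $\beta$. Say that $x$ and $x'$ *match* if $\widetilde P_2(x,x')>\frac12\widetilde P_1(x)\widetilde P_1(x')$.

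With posterior probabilities $\lambda_j=w_jp_j/P_1$, we have
$$\frac{P_2(x,x')}{P_1(x)P_1(x')}=\sum_j\frac{\lambda_j(x)\lambda_j(x')}{w_j},\qquad\mathbb E[1-\lambda_J(X)]=\sum_{i\ne j}\sum_x\frac{w_ip_i(x)\,w_jp_j(x)}{P_1(x)}\le k\beta .$$
Draw $x,x'$ independently from the mixture. Except with probability $20k\beta/w_0$, both true labels have posterior at least $1-w_0/10$. The displayed ratio is then at least $0.8$ if the labels agree, and at most $0.2$ otherwise. By Markov's inequality, except with probability $30\beta$, both values of $\widetilde P_1$ have relative error at most $0.1$, and $|\widetilde P_2-P_2|(x,x')\le0.1\,P_1(x)P_1(x')$. So matching decides equality of the labels with error probability at most $50\beta/w_0^2$.

Draw $\lceil10/(\varepsilon w_0^2)\rceil$ half-documents. For large $C$, the union bound and Markov's inequality show that the following hold with probability at least $1-\varepsilon/2$:

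- Every topic occurs among them.
- All matches among them are decided correctly.
- Each of them has error probability at most $\varepsilon w_0/10$ against a fresh half-document.

Choose one representative per topic, and retain the fresh documents whose first half matches it. The retention probability is within $\varepsilon w_0/10$ of $w_j$. The last word of a retained document has law within $\varepsilon/9$ of $o_j$. Empirical frequencies complete the proof. ∎

## 5. Conclusion

We have shown that mixtures of multinomials can be learned in fully polynomial time, with no assumption on the separation, rank, or weights of the components. More generally, a second observation of each coordinate suffices to learn any mixture of product distributions. The estimator can be evaluated and sampled, but it is not itself a mixture of $k$ components. The sample size is nearly optimal in the alphabet size, while the exponents of $k$, $m$ and $1/\varepsilon$ are large and have not been optimized.

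## References

[1] A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

[2] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15, 2014.

[3] S. Arora, R. Ge, and A. Moitra. Learning topic models: going beyond SVD. *FOCS*, 2012.

[4] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[5] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[6] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[7] I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[8] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

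[9] J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37, 2008.

[10] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.

[11] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[12] F. J. Király. Efficient orthogonal tensor decomposition, with an application to latent variable model learning. arXiv preprint, 2013.

[13] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

[14] J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[15] J. Li, Y. Rabani, L. J. Schulman, and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.

[16] K. Nigam, A. McCallum, S. Thrun, and T. Mitchell. Text classification from labeled and unlabeled documents using EM. *Machine Learning*, 39, 2000.

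[17] I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33, 2011.

[18] J. K. Pritchard, M. Stephens, and P. Donnelly. Inference of population structure using multilocus genotype data. *Genetics*, 155, 2000.

[19] Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

[20] R. Tang, J. Chhor, O. Klopp, A. B. Tsybakov, and A. R. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[22] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.
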